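# Spurious states of place field codes cannot be tuned away in symmetric threshold-linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric threshold-linear networks can store one-dimensional place field codes exactly, and simulations indicate that they store two-dimensional codes with few spurious states. We ask whether a better choice of weights removes the remaining spurious states, and prove that in general it does not. There is a finite arrangement of half-planes whose code no symmetric network stores exactly, and this obstruction reappears among place fields of any smooth convex shape. For circular fields we find two sharp thresholds. All $k$-sparse codes can be stored exactly if and only if $k\le3$. For congruent fields, the best worst-case jitter ratio of an inhibitory symmetric network is $2/\sqrt3-1$, which untuned binary synapses already attain. Finally, for large random place field codes, the expected error probability of the best symmetric network stays bounded away from zero.

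## 1 Introduction

A recurrent network that stores a neural code usually stores some unintended patterns as well. For place field codes in the plane, the basic source of such *spurious states* is a triple of fields that overlap in pairs but have no common point.

Curto, Degeratu and Itskov [4] analyzed spurious states in symmetric threshold-linear networks. With a "universal" choice of synaptic strengths, their Encoding Rule stores every clique of the co-firing graph. This is exact for one-dimensional place fields, and nearly exact in their two-dimensional simulations. They also gave a six-neuron example in which specially tuned strengths eliminate all spurious triples. Together these observations suggest a question that does not seem to have been considered: *can the spurious states of a place field code be removed by tuning the weights of a symmetric network?*

There are two reasons to expect that they can. A family of $n$ circular fields has $3n$ parameters, while the network has about $n^2/2$. Moreover, the stability criterion of [4] is a bound on a circumradius, much like the criterion for three congruent discs to meet. We show that the answer is nevertheless no. Our results apply to all symmetric weights, however they are learned, and they supply geometric obstructions of the kind sought in the open questions of [4, Section 3.4].

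Earlier work describes what particular networks store. Xie, Hahnloser and Seung [12] treated binary lateral inhibition. Curto and Morrison [5] built place field decoders whose stable states are the maximal cliques. Milićević and Itskov [10] showed that generic networks obeying Dale's law produce convex codes, with a different notion of stored pattern. The closest analytic precedent that we know is Rudin's theorem [11] that a continuous radial positive definite function on a ball extends to a positive definite function on the whole space. It concerns only weights that depend on distance.

Three of our tools are borrowed. We pass from matrix entries to angles as in the theory of positive definite completion [3], use random hyperplanes as in [7], and average over a group as in [1].

Section 2 reviews permitted sets and place field codes. Section 3 states our results, and Section 4 proves them. Section 5 is a discussion, and Section 6 collects the classical facts that we use.

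## 2 Background

### 2.1 Permitted sets of symmetric networks

A symmetric threshold-linear network has dynamics
$$\dot x=-Dx+[Wx+b]_+,$$
where $D$ is a positive diagonal matrix, $W$ is symmetric, and $M=D-W$ has positive diagonal. It is *inhibitory* if $W_{ij}\le0$ for $i\ne j$. A set of neurons is *permitted* if it supports an asymptotically stable fixed point for some input $b$. By [8] and [4, Theorem 1], the permitted sets are
$$\mathcal P(W)=\{\sigma : M_\sigma\text{ is positive definite}\}.$$
We abbreviate positive definite to PD. Multiplying a row of $M$ and the corresponding column by $-1$ is called *switching*. It does not change which principal submatrices are PD.

The network *encodes* a code $\mathcal C$ if $\mathcal C\subseteq\mathcal P(W)$, and encodes it *exactly* if equality holds. Following [4], its *error probability* is
$$P_{\rm error}=|\mathcal P(W)\setminus\mathcal C|\,/\,|\mathcal P(W)|.$$

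### 2.2 Place field codes

The code $\mathcal C$ of a finite family of convex sets consists of the subfamilies that have a common point. Its $k$-sparse version $\mathcal C_{\le k}$ consists of the codewords of size at most $k$.

**Definition.** An *empty triple* consists of three sets that meet in pairs but have no common point. A *copy* of a family $\mathcal F$ is a family indexed by $\mathcal F$ in which codewords of $\mathcal F$ remain codewords and empty triples remain empty triples.

A finite family of closed discs has the same code as a family of slightly larger open discs, so we use whichever is convenient.

For closed half-planes, the normals of an empty triple positively span the plane, so being an empty triple is an open condition. Enlarging all members of a finite family slightly therefore gives a *robust* copy. By this we mean that each codeword has a chosen interior common point, its *witness*, and that every small perturbation is a copy with the same witnesses.

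## 3 Results

### 3.1 Main result

*Question 1: Can every two-dimensional place field code be encoded exactly by a symmetric network?*

Near a point, a smooth place field whose boundary passes close by looks like a half-plane. Our main result locates an obstruction at this scale.

**Theorem 1.** *There is a finite family $\mathcal H$ of half-planes such that every symmetric network encoding its code permits an empty triple.*

Every copy of $\mathcal H$ has the same property, so the shape of the fields plays little role.

**Corollary 1.** *Let $K\subset\mathbb R^d$, $d\ge2$, be a nonempty bounded open convex set with $C^1$ boundary. Some finite family of translates of $K$ has a code that no symmetric network encodes exactly.*

For $d=1$, exact encoding is always possible [4, Corollary 2].

### 3.2 Sparse codes

*Question 2: How sparse must a code be for exact encoding to be guaranteed?*

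**Theorem 2.**

*(a) For $k\le3$, the $k$-sparse code of every finite family of discs, of arbitrary radii, is encoded exactly by a symmetric network.*

*(b) There is a finite family of congruent discs for which every symmetric network encoding $\mathcal C_{\le4}$ permits an empty triple. For this family, exact encoding of $\mathcal C_{\le k}$ fails for every $k\ge4$.*

Thus symmetric weights can classify all triples correctly, but doing so is incompatible with storing the patterns of four neurons.

### 3.3 Inhibitory networks and jitter

A spurious state matters less if it becomes a codeword when the fields are slightly enlarged. In [4] the relative increase in radius is called the *jitter ratio*. By Jung's theorem [9], pairwise intersecting congruent discs have a common point once their radii are multiplied by $2/\sqrt3$. The inhibitory network with binary synapses that stores all cliques therefore needs a jitter ratio of at most $2/\sqrt3-1\approx0.155$.

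*Question 3: Can tuned inhibitory weights guarantee a smaller jitter ratio?*

**Theorem 3.** *For each $1\le\rho<2/\sqrt3$ there is a finite family of congruent discs with the following property. Every inhibitory symmetric network encoding $\mathcal C_{\le3}$ permits three neurons whose fields have no common point, even after their radii are multiplied by $\rho$.*

By Theorem 2(a), the word "inhibitory" cannot be dropped.

### 3.4 Random place field codes

*Question 4: For large random codes, can tuning at least make the error probability tend to zero?*

Take $n$ independent open discs with centers uniform in the unit square. Let the radii be independent of the centers, with a fixed law on $(0,\infty)$ that gives positive mass to $(0,1/2)$. Fix $\gamma>0$ and let $k=k(n)\ge\gamma n$. This includes the model simulated in [4], which has gamma-distributed radii and $k=n/10$.

**Theorem 4.** *There is $c>0$, depending only on $\gamma$ and the law of the radii, such that the following hold.*

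*(a) Almost surely, for all large $n$, every symmetric network encoding $\mathcal C_{\le k}$ permits at least $cn^3$ empty triples.*

*(b) For all large $n$,*
$$\mathbb E\Big[\min_W P_{\rm error}\Big]\ge c,$$
*where the minimum is over all symmetric networks encoding $\mathcal C_{\le k}$.*

### Remarks

**1. Size of the obstructions.** The families in Theorems 1–3 are obtained by compactness, and we have no numerical bounds on their size or on $c$. Theorem 4 is therefore consistent with the small error probabilities observed in [4] for $n\approx100$.

**2. Excitation.** The network constructed for $k=3$ is excitatory between overlapping fields. Theorem 2(a) describes its permitted sets, and does not assert that all its trajectories are bounded.

## 4 Proofs

Facts (F1) and (F2) and Lemma 6 are stated in the Appendix.

### 4.1 Critical triples and their signs

If $M$ is PD on $\{i,j\}$, define the *angle*
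$$\theta_{ij}=\arccos\big(M_{ij}/\sqrt{M_{ii}M_{jj}}\big).$$
The *perimeter* of a triple is the sum of its three angles. A triple is *critical* if $M$ is PD on its pairs but not on the triple itself.

**Lemma 1.** *Let $M$ be a symmetric $3\times3$ matrix with unit diagonal and $M_{ij}=\cos\theta_{ij}$, where $\theta_{ij}\in[0,\pi)$. Some nonzero $x\ge0$ has $x^TMx\le0$ if and only if $\theta_{12}+\theta_{23}+\theta_{13}\ge2\pi$.*

*Proof.* If the sum equals $2\pi$, then $M$ is the Gram matrix of three planar vectors with a positive linear dependence. It is therefore positive semidefinite with a positive null vector. Increasing all three angles strictly decreases $x^TMx$ for each $x\ge0$ with at least two nonzero entries. The other cases follow by decreasing or increasing the angles within $[0,\pi)$ until their sum is $2\pi$. ∎

**Lemma 2.** *Let $t=\{a,b,c\}$ be critical for $M$.*

*(a) The nonzero vectors $x$ supported in $t$ with $x^TMx\le0$ all have the same sign vector $\xi^t\in\{\pm1\}^t$, up to an overall sign.*

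*(b) If $t'=\{a,b,c'\}$ is also critical, and $M$ is PD on $\{a,c,c'\}$ and $\{b,c,c'\}$, then $\xi^t_a\xi^t_b=\xi^{t'}_a\xi^{t'}_b$.*

*Proof.* (a) Such vectors have no zero entry on $t$. Those with $x_a=1$ form a convex set, because $M$ is PD on $\{b,c\}$.

(b) The vectors supported in $\{a,b,c,c'\}$ with $x_a=1$ and $x^TMx\le0$ form a convex set, because $M$ is PD on $\{b,c,c'\}$. This set misses $x_b=0$, because $M$ is PD on $\{a,c,c'\}$. ∎

We will use the following compactness step twice. Suppose that every finite subset of an infinite set carries a matrix for which certain designated triples are critical. Each triple has only four possible sign vectors up to sign. By Tychonoff's theorem, there is a single assignment $t\mapsto\xi^t$ that agrees on each finite subset with the matrix of some larger finite subset. After restricting these matrices, we may assume that *the sign vectors do not depend on the finite subset*.

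### 4.2 Proofs of Theorem 1 and Corollary 1

In this section half-planes are closed and have non-vertical boundaries. Each is *lower* or *upper*, according to the side of its boundary on which it lies. Any finite family of lower half-planes is a codeword.

Write $h<h'$ if the boundary of $h$ has smaller slope than that of $h'$. Call $(a,z,b)$ *alternating* if $a<z<b$, with $a,b$ lower and $z$ upper. Such a triple is empty exactly when the point $\partial a\cap\partial b$ lies outside $z$. Given any two of its members, this can be arranged by translating the third. The same holds with lower and upper exchanged.

A *realization* of a finite family is a symmetric matrix that is PD on every codeword and on no empty triple. **Assume, for a contradiction, that every finite family has a realization.**

**Lemma 3.** *There is $\epsilon\in\{\pm1\}$ such that every finite family has a realization in which all empty alternating triples have sign vector $\pm(1,1,\epsilon)$.*

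*Proof.* Take sign vectors independent of the finite family. If $\{h,h',g\}$ and $\{h,h',g'\}$ are empty triples, the outer normals of $g$ and $g'$ lie in the open cone spanned by the inner normals of $h$ and $h'$. Hence the outer normals of $\{h,g,g'\}$ lie in an open half-circle, and this triple is a codeword. So is $\{h',g,g'\}$. By Lemma 2, the sign
$$s(h,h')=\xi^t_h\xi^t_{h'}$$
does not depend on the empty triple $t$ containing $h,h'$. It is defined whenever the slopes differ, and its product around an empty triple is $1$.

Let $a,a'$ be lower and $z,z'$ upper, with $a,a'<z,z'$. Choose a lower $b>z,z'$ that makes all four resulting alternating triples empty. Multiplying their relations gives
$$s(a,z)s(a',z)=s(a,z')s(a',z').$$
Call this common value $q(a,a')$. Then $q(a,a')q(a',a'')=q(a,a'')$, so $q(a,a')=p(a)p(a')$ for some signs $p$. It follows that $s(a,z)p(a)$ is independent of $a<z$. After switching, we may thus assume that $s(a,z)=1$ whenever $a$ is lower, $z$ is upper and $a<z$.

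Now let $z$ be upper and $b$ lower, with $z<b$. An empty alternating triple $(a,z,b)$ gives $s(z,b)=s(a,b)$. One choice of $a$ serves for any two choices of $z$, so $s(z,b)$ is independent of $z$. Similarly, an empty triple $z<b<z'$ with $z'$ upper gives $s(z,b)=s(z,z')$, so $s(z,b)$ is independent of $b$. Its constant value is $\epsilon$. ∎

Fix this $\epsilon$, and use only such realizations. Given angles on an alternating triple, let $\Pi(a,z,b)$ be its perimeter if $\epsilon=1$. If $\epsilon=-1$, let it be the perimeter after replacing $\theta_{ab}$ and $\theta_{zb}$ by their supplements.

**Definition.** An *angle system* on a family of half-planes assigns a number $\theta^r_{ij}=\theta^r_{ji}\in[0,\pi]$ to each three-element codeword $\{r,i,j\}$ with a distinguished member $r$, subject to three conditions.

- **(A1)** If $\{r\}\cup\tau$ is a finite codeword with $r\notin\tau$, the $\theta^r_{ij}$ for $i,j\in\tau$ are the angles between some unit vectors.
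- **(A2)** If $(a,z,b)$ is an empty alternating triple, and each of its pairs forms a codeword with $r$, then $\Pi^r(a,z,b)\ge2\pi$.
- **(A3)** $\theta^r_{ij}+\theta^i_{jr}+\theta^j_{ri}\ge\pi$.

Angle systems arise from Schur complements. Let $M$ realize a family containing disjoint subfamilies $\mathcal F$ and $\sigma$, and suppose that every codeword of $\mathcal F$ remains a codeword when $\sigma$ is added. Then the angles of the Schur complements $M/(\sigma\cup\{r\})$ form an angle system on $\mathcal F$. Conditions (A1) and (A3) follow from (F2). For (A2), a vector $x$ with signs $(1,1,\epsilon)$ and $x^TMx\le0$ is also nonpositive for the Schur complement, so Lemma 1 applies.

The next proposition is the core of the proof. It says that, on average, $\theta^r_{ij}$ is large when the slope of $r$ lies between those of $i$ and $j$, and small otherwise.

**Proposition 1.** *Let $m<m'$, and let $I$ be a nonempty open interval containing neither. Put $\theta_*=\pi$ if $I\subset(m,m')$, and $\theta_*=0$ otherwise. There are a finite family $\mathcal F$ and a random triple $(r,i,j)$ of lower half-planes in $\mathcal F$ such that*
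$$\mathbb E\,|\theta^r_{ij}-\theta_*|<1$$
*for every angle system on $\mathcal F$. Here $r$ has slope in $I$, $i$ has slope $m$, and $j$ has slope $m'$.*

*Proof.* Let $X$ be the compact space of angle systems on all half-planes. The solvable group generated by translations and positive dilations acts on $X$. Fix any invariant probability measure on $X$.

Suppose that $r$ is lower, and that $\partial i$ and $\partial j$ cross in the interior of $r$. By invariance, the mean of $\theta^r_{ij}$ depends only on the three slopes and on whether $i,j$ are lower or upper. When both are lower, write it as $F_v(u,w)$, where $v,u,w$ are the slopes of $r,i,j$. By (A1), each $F_v$ satisfies the triangle inequality.

*Step 1. If $u_1<w_1<u_2<\dots<u_l<w_l$, then*
$$\sum_{t=1}^l F_v(u_t,w_t)\le\pi.\tag{1}$$

Consider an alternating triple whose boundaries pass through one interior point of $r$. By (A1), $\Pi^r\le2\pi$. Raising $z$ slightly makes the triple empty and leaves the mean of $\Pi^r$ unchanged. By (A2) that mean is at least $2\pi$. So $\Pi^r=2\pi$ almost surely for the original triple.

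Now take lower half-planes of slopes $u_t,w_t$, and upper half-planes $z_t$ with slopes in $(w_t,u_{t+1})$, with all boundaries through one interior point of $r$. Represent them by unit vectors $e_h$ using (A1), and choose a random hyperplane. By (F1), almost surely no alternating triple has $e_a,e_z,\epsilon e_b$ on the same side.

If the hyperplane separated both the pair $(u_t,w_t)$ and a later pair, we could choose $a$ from the first and $b$ from the second to obtain such a triple with $z=z_t$. So it separates at most one pair. Taking expectations gives (1).

*Step 2. If $v_0<v_1<v_2<v_3<v_4$, then*
$$F_{v_2}(v_1,v_3)\ge\pi-F_{v_1}(v_2,v_4)-F_{v_1}(v_3,v_4)-F_{v_3}(v_0,v_1)-F_{v_3}(v_0,v_2).\tag{2}$$

Take lower half-planes $h_t$ of slopes $v_t$, with $\partial h_1\cap\partial h_3$ in the interior of $h_2$, and with $h_0,h_4$ translated far upward. Then $\partial h_4$ crosses $\partial h_2$ and $\partial h_3$ far to the left, in the interior of $h_1$. By (A1), the mean of $\theta^{h_1}_{h_2h_3}$ is at most $F_{v_1}(v_2,v_4)+F_{v_1}(v_3,v_4)$. Using $h_0$ in the same way bounds the mean of $\theta^{h_3}_{h_1h_2}$. Now (A3) gives (2).

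*Step 3. Put $\eta=1/9$. There is a constant $R$, independent of the measure, such that fewer than $R$ slopes $v\in I$ violate*
$$|F_v(m,m')-\theta_*|\le8\eta.\tag{3}$$

Color a triple of slopes $u<v<w$ red if $F_u(v,w)>\eta$. Otherwise color it blue if $F_w(u,v)>\eta$, and white if not. By (1), sets whose triples are all red, or all blue, have bounded size. By Ramsey's theorem there is $R$ such that any $R$ slopes in $I$ include seven, $v_0<\dots<v_6$, whose triples are all white.

For $v=v_3$, two applications of (2) give
$$F_v(v_2,v_4)\ge\pi-4\eta,\qquad F_v(v_1,v_5)\ge\pi-4\eta.$$
If $I$ lies outside $(m,m')$, then (1) gives $F_v(m,m')\le4\eta$. If $I\subset(m,m')$, apply (1) to the pairs $(m,v_1)$, $(v_2,v_4)$, $(v_5,m')$. This gives $F_v(m,v_1)+F_v(v_5,m')\le4\eta$, so $F_v(m,m')\ge\pi-8\eta$ by the triangle inequality. Thus any $R$ slopes in $I$ include one satisfying (3).

*Step 4. Passage to a finite family.* Fix a finite set $J\subset I$ of at least $\pi R/\eta$ slopes, and lower half-planes $i,j$ of slopes $m,m'$. For $v\in J$, fix a lower $r_v$ of slope $v$ with $\partial i\cap\partial j$ in its interior. Let
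$$\Phi=\frac1{|J|}\sum_{v\in J}|\theta^{r_v}_{ij}-\theta_*|.$$
Since $\theta_*\in\{0,\pi\}$, each term is an affine function of its angle. By Step 3, the mean of $\Phi$ is less than $9\eta=1$ for every invariant measure.

By Lemma 6, some finite convex combination of images of $\Phi$ under the group is less than $1$ throughout $X$. This combination defines the random triple. The conditions defining $X$ are closed, so by compactness finitely many of them already imply the bound. Let $\mathcal F$ contain all the half-planes involved. ∎

*Proof of Theorem 1.* We apply Proposition 1 at the three vertices of a triangle. In each case $m,m'$ are the slopes of the two adjacent sides.

| Vertex | $(m,m')$ | $I$ | $\theta_*$ |
|---|---|---|---|
| $P_1=(0,1)$ | $(-1,1)$ | $(-\frac12,\frac12)$ | $\pi$ |
| $P_2=(-1,0)$ | $(0,1)$ | $(2,3)$ | $0$ |
| $P_3=(1,0)$ | $(-1,0)$ | $(-3,-2)$ | $0$ |

A lower half-plane whose boundary passes through one vertex, with slope in the corresponding $I$, contains the other two vertices in its interior.

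Take robust copies of the three families, shrink them by a small factor $\delta$, and translate them to $P_1,P_2,P_3$. Call them $\mathcal F_1,\mathcal F_2,\mathcal F_3$. Draw the three random triples independently, and let $r_1,r_2,r_3$ be their distinguished members.

Each side $P_aP_b$ now has two drawn half-planes parallel to it, one at each end. Let $\ell_{ab}$ be the lower half-plane whose boundary agrees with the first at the abscissa of $P_a$, and with the second at the abscissa of $P_b$. Its slope differs from that of the side by $O(\delta)$.

Condition on the draws at $P_2$ and $P_3$. Replace each lower member of $\mathcal F_1$ of slope $1$ or $-1$ by the half-plane $\ell_{12}$ or $\ell_{13}$ that it would produce if drawn. After magnification by $1/\delta$ about $P_1$, this is an $O(\delta)$ perturbation. It therefore yields a copy of $\mathcal F_1$ in which alternating triples remain alternating. Its witnesses are within $O(\delta)$ of $P_1$, so they lie in $r_2\cap r_3$. The same construction applies at $P_2$ and $P_3$.

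Let $M$ realize the finite family of all half-planes that can occur in these copies. Let $\theta$ denote angles in $M/\{r_1,r_2,r_3\}$. At $P_1$, apply Proposition 1 conditionally to the angle system given by $\sigma=\{r_2,r_3\}$, and do likewise at the other vertices. We obtain
$$\mathbb E\,\theta_{\ell_{12}\ell_{13}}>\pi-1,\qquad \mathbb E\,\theta_{\ell_{12}\ell_{23}}<1,\qquad \mathbb E\,\theta_{\ell_{23}\ell_{13}}<1.$$
But $r_1,r_2,r_3,\ell_{12},\ell_{13},\ell_{23}$ are all lower, so they form a codeword. The three angles therefore satisfy the triangle inequality. This gives $\pi-1<2$, a contradiction. ∎

*Proof of Corollary 1.* Take $\mathcal H$ robust and regard $\mathbb R^2$ as a subspace of $\mathbb R^d$. For each $h=\{\langle u,x\rangle\le\beta\}$ in $\mathcal H$, with $|u|=1$, take a translate of $K$ with outer normal $u$ at the boundary point $\delta\beta u$. It lies in $\delta h\times\mathbb R^{d-2}$. For small $\delta$, differentiability of $\partial K$ shows that it contains $\delta w$ for every witness $w$ of a codeword containing $h$. These translates form a copy of $\mathcal H$. ∎

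### 4.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2(a).* We specify $M=I-W$, with unit diagonal. For $k=1$, set all other entries to $2$. For $k=2,3$, set $M_{ij}=2$ for disjoint discs. For $k=2$, set the remaining entries to $-3/4$.

For $k=3$, let the open discs have centers $c_i$ and radii $r_i$. For intersecting discs put
$$g_{ij}=\frac{r_i^2+r_j^2-|c_i-c_j|^2}{2r_ir_j},\qquad \alpha_{ij}=\arccos\min(g_{ij},1)\in[0,\pi).$$
We claim that three pairwise intersecting discs have a common point if and only if their three values $\alpha_{ij}$ sum to less than $2\pi$. If $g_{ij}\ge1$ for some $i\ne j$, two of the discs are nested and both statements hold. Otherwise, note that every probability vector $\lambda$ satisfies
$$\max_x\sum_i\lambda_i\big(r_i^2-|x-c_i|^2\big)=\sum_{i,j}\lambda_i\lambda_jr_ir_jg_{ij}.$$
By the minimax theorem, the discs meet exactly when this is positive for all $\lambda$. Lemma 1 proves the claim.

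For intersecting discs, now set $M_{ij}=\cos\theta_{ij}$, where
$$\theta_{ij}=\frac{2\pi}3+\frac1{20}\Big(\alpha_{ij}-\frac{2\pi}3\Big)\in[114^\circ,123^\circ).$$
The triangle inequalities hold strictly. By (F1) and the claim, a triple is permitted exactly when it is a codeword. Since $\cos114^\circ<-1/3$, the all-ones vector shows that four pairwise intersecting discs are never permitted. ∎

For the remaining proofs, identify closed unit discs with their centers. A set of centers is then a codeword exactly when it lies in a closed unit disc. Let $\mathcal T$ be an open, isometry-invariant family of empty triples with all sides shorter than $2$. Consider the hypothesis

> $(*)$ Every finite subset of $\mathbb R^2$ carries a symmetric matrix that is PD on codewords of size at most $3$ and on no triple in $\mathcal T$.

As before, we take the sign vectors to be independent of the subset.

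**Lemma 4.** *Assume $(*)$. Let $S$ be a nonempty compact connected set of pairs $(u,v)$ with $\{0,u,v\}\in\mathcal T$, invariant under the cyclic relabeling $(u,v)\mapsto(v-u,-u)$. There are $\delta>0$ and $p:\mathbb R^2\to\{\pm1\}$ such that*
$$\xi^{\{x,y,z\}}=\pm\big(p(x),p(y),p(z)\big)$$
*whenever $x,y,z$ lie in the open $\delta$-balls about $o,o+u,o+v$, with $o\in\mathbb R^2$ and $(u,v)\in S$.*

*Proof.* Choose $\delta$ so that all these triples lie in $\mathcal T$, and any two of the three balls fit in a unit disc. By Lemma 2, on the product of the three balls the sign $\xi_x\xi_y$ does not depend on $z$, and similarly for the other pairs.

The three pair signs multiply to $1$. Fixing $z$ therefore shows that $\xi_x\xi_y$ is a function of $x$ times a function of $y$. It follows that
$$\xi=\pm\big(p_0(x),p_1(y),p_2(z)\big)$$
for some sign functions $p_0,p_1,p_2$ on the three balls.

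Up to sign, $p_0$ is determined by any single pair $(y,z)$. So $\pm p_0$ is locally constant in $(u,v)$, and hence depends only on $o$. For the same reason, the functions attached to two overlapping balls agree up to sign on the overlap. Since the plane is simply connected, they patch together to give a function $p$. By cyclic invariance, $p_1$ and $p_2$ also agree with $p$ up to sign.

Thus $\xi/p=\pm(c_0,c_1,c_2)$ is constant on each product of balls. By connectedness it is independent of $(o,u,v)$. Cyclic invariance gives $c_0c_1=c_1c_2=c_2c_0$, so $c_0=c_1=c_2$. ∎

*Proof of Theorem 3.* Let $\mathcal T$ consist of the triples with sides shorter than $2$ that lie in no closed disc of radius $\rho$. If the theorem fails, $(*)$ holds with entrywise nonnegative matrices. Every $\xi^t$ then has entries of both signs.

Apply Lemma 4 to the rotations of an equilateral triangle with side in $(\sqrt3\rho,2)$. None of the triples in that lemma is monochromatic under $p$. In particular $p$ is not constant, so it takes both values on the $\delta$-ball about some point $o$.

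For each $(u,v)\in S$, it follows that $p(y)\ne p(z)$ for all $y$ and $z$ in the $\delta$-balls about $o+u$ and $o+v$. Hence $p$ is constant on each of these balls. It is therefore constant on the circle traced by $o+u$, which contradicts $p(o+u)\ne p(o+v)$. ∎

Codewords of size four enter through the following lemma.

**Lemma 5.** *Let numbers $\theta_{ij}\in[0,\pi]$ be given for the pairs in $\mathbb Z/5$. Suppose that on every four indices they are angles between unit vectors, and that each triple $\{i,i+1,i+3\}$ has perimeter $2\pi$. Then $\theta_{02}=\theta_{01}+\theta_{12}$.*

*Proof.* Subtracting the perimeter equations for $i$ and $i+2$ shows that
$$\kappa=\theta_{i,i+1}+\theta_{i+1,i+2}-\theta_{i,i+2}\in[0,2\pi]$$
does not depend on $i$. Put $t_i=\theta_{i,i+1}-\kappa/2$, which is nonnegative by the triangle inequality. Then $\theta_{i,i+2}=t_i+t_{i+1}$ and $\sum t_i=2\pi-\kappa/2$.

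Suppose that $\kappa>0$, and represent $0,1,2,3$ by unit vectors. The perimeter equations put $-e_1$ and $-e_2$ on shortest arcs from $e_0$ to $e_3$. If $\theta_{03}<\pi$, this arc is unique, so
$$\theta_{12}=|\theta_{02}-\theta_{01}|=|\theta_{12}-\kappa|,$$
and hence $t_1=0$. By symmetry, $t_i>0$ implies $t_{i+2}+t_{i+3}=\pi$.

Some $t_i$ is positive, say $t_0$. Then $t_2+t_3=\pi$, so $t_2$ or $t_3$ is positive. This gives $t_4+t_0=\pi$ or $t_0+t_1=\pi$. In either case $\sum t_i\ge2\pi$, a contradiction. ∎

*Proof of Theorem 2(b).* Suppose the statement fails. Let $\mathcal T$ consist of all empty triples with sides shorter than $2$. These are the acute triangles with such sides and with circumradius greater than $1$.

When labeled counterclockwise they form a connected open set, as one sees by parametrizing them by angles, circumradius and position. Any finitely many of them are therefore covered by a set $S$ as in Lemma 4. After switching by $p$, Lemma 1 gives each of them perimeter at least $2\pi$.

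Let $X$ be the space of functions $\theta$, from pairs at distance in $(0,2)$ to $[0,\pi]$, with these two properties:

- On each codeword of size at most $4$ and diameter less than $2$, the values are angles between unit vectors.
- Each triple in $\mathcal T$ has perimeter at least $2\pi$.

By compactness $X$ is nonempty. The isometry group of the plane is solvable, so $X$ has an invariant probability measure by Lemma 6. For $\alpha\in(0,\pi)$, let $F(\alpha)$ be the mean of $\theta_{xy}$ when $|x-y|=2\sin(\alpha/2)$.

If $\alpha_1+\alpha_2+\alpha_3=2\pi$, the corresponding lengths form a triangle inscribed in the unit circle. If the sum is larger, then $\sin^2(\alpha_i/2)+\sin^2(\alpha_j/2)>1$ for each pair. The lengths then form an acute triangle, whose circumradius exceeds $1$ by the law of sines. Hence
$$\textstyle\sum F(\alpha_i)\le2\pi\ \text{ if }\sum\alpha_i=2\pi,\qquad \sum F(\alpha_i)\ge2\pi\ \text{ if }\sum\alpha_i>2\pi.\tag{4}$$

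It follows that $F$ is nondecreasing. Given $\alpha_1$, choose $\alpha_2,\alpha_3$ with $\sum\alpha_i=2\pi$ and with $F$ continuous at $\alpha_2$. For small $\eta>0$, (4) gives
$$F(\alpha_1+\eta)+F(\alpha_2-\eta)\le F(\alpha_1-\eta)+F(\alpha_2+2\eta).$$
So $F$ is continuous everywhere, and the first inequality in (4) is an equality.

Consequently $F(\alpha+\eta)-F(\alpha)=F(\beta+\eta)-F(\beta)$ whenever all four arguments lie in $(0,\pi)$ and $\alpha+\beta+\eta>\pi$. Taking $\beta+\eta$ close to $\pi$ shows that this increment is independent of $\alpha$. Thus $F$ is affine, and $F(2\pi/3)=2\pi/3$.

Now inscribe a regular pentagon in the unit circle. Its triples $\{i,i+1,i+3\}$ have perimeter at most $2\pi$ and mean perimeter $2\pi$. Lemma 5 therefore applies almost surely, and gives $F(4\pi/5)=2F(2\pi/5)$. So $F(\alpha)=\alpha$, and the mean angle at distance $d$ is $2\arcsin(d/2)$.

Three collinear points with spacing $1/2$ form a codeword. The triangle inequality for them requires $\arcsin\frac12\le2\arcsin\frac14$, which is false. ∎

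### 4.4 Proof of Theorem 4

Let $N=|\mathcal H|$. The constants $c,C>0$ may change from line to line.

**Small copies of $\mathcal H$.** Take $\mathcal H$ robust. Rotate it so that no normal is parallel to an axis, and shrink it so that its witnesses and boundary lines are within distance $1/4$ of the origin. Write its members as $h=\{\langle u_h,x\rangle\le\beta_h\}$ with $|u_h|=1$.

Fix $r_0\in(0,1/2)$ in the support of the law of the radii, and a small $\eta>0$. Let $\Omega$ be the set of points of the unit square at distance at least $r_0-\eta$ from its boundary.

Let $Q$ be a closed square of side $\delta$ with center $o\in\Omega$. A disc *cuts* $Q$ if it meets $Q$ without containing it. Let $A_h(Q)$ be the class of discs with radius $r$ and center $o+(\delta\beta-r)u$, where $|u|=1$ and each of $u,\beta,r$ is within $\eta$ of $u_h,\beta_h,r_0$ respectively. For small $\eta$ and all sufficiently small $\delta$:

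- These centers lie in the unit square, so each class has probability at least $c\delta$.
- The classes are disjoint, and their members cut $Q$.
- Any choice of one disc from each class is a copy of $\mathcal H$ with witnesses in the interior of $Q$, as in Corollary 1.

**Part (a).** Fix one such $Q$. Almost surely, for large $n$ each class contains at least $cn$ fields. Each of the resulting copies, of which there are at least $(cn)^N$, contains a permitted empty triple. A triple belongs to at most $n^{N-3}$ copies, and (a) follows.

**Counting spurious states.** For (b), divide the unit square into cells of side $\delta=1/(48n)$. Let $d(Q)$ count the fields that contain a cell $Q$, and $e(Q)$ those that cut it. Put
$$B(d)=\sum_{j\le k-N}\binom dj,\qquad w(Q)=2^{e(Q)}B(d(Q)),\qquad Y=\sum_Qw(Q).$$
For $d\le n$ we have $\binom dj\le\frac nj\binom d{j-1}$. Since $k\ge\gamma n$, it follows for large $n$ that
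$$\sum_{j\le k}\binom dj\le CB(d),\qquad (1+c)B(d)\le B(d+1)\le2B(d).\tag{5}$$
Every codeword has a common point in the unit square, because projection onto the square does not increase distances to the centers. Hence $|\mathcal C_{\le k}|\le CY$.

Call $Q$ *marked* if its center is in $\Omega$ and exactly $N$ fields cut it, one from each class. Let $Q$ be marked, and let $\sigma$ be any set of at most $k-N$ fields containing $Q$. For any network encoding $\mathcal C_{\le k}$, the matrix $M/\sigma$ is PD on the codewords of $\mathcal H$ in this copy. By Theorem 1 and (F2), $\sigma\cup t$ is permitted for some empty triple $t$ of $\mathcal H$ in the copy.

These spurious states are all distinct. The set $\sigma\cup t$ determines $t$, which is its only minimal subfamily without a common point. Also, $t$ determines $Q$. Otherwise its three pairwise intersections would all meet a line separating the interiors of two cells, and Helly's theorem on that line would give $t$ a common point.

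There are thus at least $2^{-N}\sum_{Q\text{ marked}}w(Q)$ spurious states, and
$$\min_WP_{\rm error}\ge c\sum_{Q\text{ marked}}\frac{w(Q)}Y.\tag{6}$$

**Marked cells have positive weight.** Keep $k$ and the cells fixed. Let $\mathbb P_m$ be the law obtained by drawing $m$ fields and then choosing a cell $Q$ with probability $w(Q)/Y$. Write $o$ for its center. By (6), it suffices to bound $\mathbb P_n(Q\text{ is marked})$ from below.

Adding a field multiplies every weight by a factor in $[1,2]$, and the factor is exactly $2$ for the cells that it cuts. Adding $N$ fields that cut $Q$ therefore cannot decrease $w(Q)/Y$. Summing over the labels of these fields gives
$$\mathbb P_n(Q\text{ is marked})\ge\frac{n!}{(n-N)!}\,(c\delta)^N\;\mathbb P_{n-N}\big(e(Q)=0,\ o\in\Omega\big).\tag{7}$$

A field cuts a given cell with probability at most $6\delta$. Indeed, given its radius, its center must lie in an annulus of width $\sqrt2\delta$, and a circle has length at most $4$ inside the unit square. Adding a field at most doubles $w(Q)/Y$. So for $m\le n$,
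$$\mathbb E_m\,e(Q)\le12m\delta\le1/4.$$

It remains to show that $\mathbb P_{n-N}(o\notin\Omega)\to0$. Let $\varphi(x)$ be the probability that a field contains $x$. It is the mean area of the part of the unit square within the random distance $r$ of $x$.

The overlap of two centrally symmetric convex sets is largest when they are concentric [2]. So for each $r$ this area is largest at the center $x_*$ of the square. If $x\notin\Omega$ and $|r-r_0|<\eta/2$, the disc about $x$ protrudes from the square by at least $\eta/2$, while the disc about $x_*$ does not protrude. Hence $\varphi(x)\le\varphi(x_*)-c$ outside $\Omega$.

By Hoeffding's inequality and a union bound over the $O(n^2)$ cells, with probability tending to one every cell satisfies
$$|d(Q)-n\varphi(o)|\le n^{2/3},\qquad e(Q)\le n^{2/3}.$$
By (5), the cells with centers outside $\Omega$ then carry an exponentially small fraction of $Y$.

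The last probability in (7) is therefore at least $1/2$ for large $n$. Since $n\delta=1/48$, the right side of (7) is bounded away from zero. ∎

## 5 Discussion

The small error found in [4] for two-dimensional place field codes might have been attributed to the simplicity of the Encoding Rule. Our results show that some error is forced by the symmetry of the weights. For circular fields it appears as soon as patterns of four neurons must be stored. For inhibitory networks with congruent fields, no amount of tuning improves the worst-case jitter ratio of binary synapses.

Several quantitative questions remain. We do not know the smallest number of discs whose code has no exact symmetric encoding, or the best jitter ratio for full codes when excitation is allowed. We also do not know whether the optimal error probability in Theorem 4 tends to $1$.

## 6 Appendix: Gram matrices and invariant measures

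The facts in this section are standard.

**(F1) Angles.** Three unit vectors have angles that satisfy the triangle inequalities and sum to at most $2\pi$. A symmetric $3\times3$ matrix with unit diagonal and entries $\cos\theta_{ij}$, where $\theta_{ij}\in[0,\pi]$, is PD exactly when these four inequalities hold strictly. A uniformly random hyperplane through the origin separates two unit vectors at angle $\theta$ with probability $\theta/\pi$ [7]. The perimeter of three unit vectors is therefore $2\pi$ times the probability that they are not all on one side.

**(F2) Schur complements.** Let $M$ be PD on $\sigma$, and let $M/\sigma$ be the Schur complement on the remaining indices. It is PD on $\tau$ exactly when $M$ is PD on $\sigma\cup\tau$. For $x$ supported outside $\sigma$, we have $x^T(M/\sigma)x\le x^TMx$. Schur complements can be taken successively. If $M$ is PD on $\{r,i,j\}$, the angle between $i$ and $j$ in $M/\{r\}$ is the angle at $r$ of the corresponding spherical triangle. The three vertex angles of that triangle sum to more than $\pi$.

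**Lemma 6.** *Let a solvable group $\Gamma$ act by homeomorphisms on a compact Hausdorff space $X$. If $X$ is nonempty, it has an invariant Radon probability measure. If a continuous function $\Phi$ has mean less than $1$ for every such measure, then some finite convex combination of the functions $\Phi\circ g$, $g\in\Gamma$, is less than $1$ everywhere.*

*Proof.* A solvable group acting by continuous affine maps on a nonempty compact convex subset of a locally convex space has a fixed point [6]. Applied to probability measures, this proves the first statement.

If the second conclusion fails, separate the convex hull of the functions $\Phi\circ g$ from the open convex set $\{f\in C(X):f<1\}$. This gives a probability measure under which every $\Phi\circ g$ has mean at least $1$. Such measures form a compact convex invariant set. One of them is therefore invariant, contrary to the hypothesis. ∎
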